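# Sharp Clearance Exponents for Unicycle Navigation with Feedback Motion Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference governor steers a unicycle robot along a plan by moving an intermediate goal at a speed limited by the distance between the obstacles and the predicted robot motion. İşleyen, van de Wouw and Arslan gave a nested family of conic predictions for this purpose and proved that they avoid collisions. We determine how much of the plan's clearance the robot keeps. Suppose that this clearance lies between $\delta$ and $N\delta$ and that the robot starts near its governor. For fixed noncritical gains, we prove a robot clearance of at least a constant times $\delta N^{-\gamma}$, with the optimal exponent $\gamma$ for each prediction in the family. At the published gains, $\gamma$ is $0$ for the bounded cone, about $0.51$ for the ice-cream cone, and $1.125$ for the truncated cone. If the governor gain exceeds the linear gain, a polynomial loss occurs for every prediction that is Lipschitz in the goal and exact for an aligned robot. At large governor gains, exact forward simulation can cause a collision. We also give a convex, positively inclusive double cone that, with a suitable width, has exponent zero at every governor gain and cruises in straight corridors as fast as exact prediction.

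## I. Introduction

Wheeled robots often pass from open halls to tight corners, where the clearance of the planned path absorbs errors in mapping and localization. A navigation method that avoids collisions may still use up almost all of this clearance. It therefore matters how close the method lets the robot come to an obstacle.

In this paper, we answer this question for the governed unicycle of [1]. Tighter motion prediction has a price in clearance, which we express through an exponent that depends on the gains and on the shape of the predicted set.

### A. Motivation and Relevant Literature

Explicit reference governors scale the speed of a reference by a safety margin [2]. They were applied to robot navigation in [3] and combined with general motion prediction in [4]. For a unicycle under forward motion control, İşleyen, van de Wouw and Arslan [1] refine the Lyapunov ball to a bounded cone, an ice-cream cone and a truncated cone. Their simulations show faster motion with the cones and little difference between the last two. Later work gives triangular and other convex predictions for related controllers [5]–[7]. The safety guarantees in these works are qualitative: the robot stays in the free space. To our knowledge, no sharp comparison between the clearances of the robot and of the plan is known for these methods.

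Control barrier functions limit the rate at which safety decays [8], but the resulting lower bound tends to zero with time. Arslan and Atanasov [9] show that the ratio of the barrier rate to the control gain governs whether a region of admissible goals is itself safe. We also meet a threshold between two rates, for a different quantity. Tarshahani, İşleyen and Arslan [6] observe that exact motion sets can be discontinuous, and they restore the continuity of a triangular bound by reflecting it in the line of sight. We turn such a discontinuity into a collision. We use a different reflection, through the goal point, to preserve clearance. Our lateral estimates use the standard comparison and linear Lyapunov arguments for positive systems [10].

### B. Contributions and Organization of the Paper

Section II recalls the setting of [1] and introduces the double cone. Section III strengthens the safety part of [1, Prop. 10] to a quantitative guarantee in every environment, for robots that start near their governor. Section IV shows that the exponents are optimal, using one round obstacle and the planner of [1]. Its main example applies to every refinement of the ice-cream cone. Section V concludes, and the Appendix contains the proofs.

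## II. Unicycle Control, Prediction, & Governed Navigation

### A. Forward Motion Control

Write $\mathbf e_\theta=(\cos\theta,\sin\theta)$ and $\mathbf n_\theta=(-\sin\theta,\cos\theta)$. For a pose $(x,\theta)$ and a goal $y$, define the range $r=\|y-x\|$ and the bearing $\phi\in[-\pi,\pi)$ by
$$p:=\mathbf e_\theta\cdot(y-x)=r\cos\phi,\qquad d:=\mathbf n_\theta\cdot(y-x)=r\sin\phi,$$
with $\phi=0$ if $r=0$. The closed-loop unicycle of [1], with gains $\kappa_v,\kappa_\omega>0$, is
$$\dot x=v\,\mathbf e_\theta,\quad \dot\theta=\omega,\qquad v=\kappa_v p_+,\quad \omega=\kappa_\omega\phi, \tag{1}$$
where $p_+=\max(0,p)$.

Let $D$ be the distance from $y$ to the robot's forward ray, so $D=|d|$ if $p\ge0$ and $D=r$ otherwise. Let $\psi=\theta+\phi$ be the direction of the line of sight. If the goal has velocity $u=\dot y$, then for $r>0$
$$\dot r=-\kappa_v\frac{r^2-D^2}{r}+\mathbf e_\psi\cdot u,\qquad r\dot\psi=v\sin\phi+\mathbf n_\psi\cdot u,\qquad \dot d=\mathbf n_\theta\cdot u-\omega p. \tag{2}$$
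In particular, $\dot D\le\|u\|$. All differential relations are understood almost everywhere.

### B. Feedback Motion Prediction

Let $\mathcal M_{\rm FS}$ (forward simulation) be the closure of the future trajectory of (1) with the goal held fixed. A *prediction* assigns to each $(x,\theta,y)$ a compact set $\mathcal M\supseteq\mathcal M_{\rm FS}$. It is *positively inclusive* if it never grows along (1) with a fixed goal. With $\mathrm B(y,\rho)$ denoting a closed ball, the predictions of [1] are
$$\begin{aligned}
\mathcal M_{\rm B}&=\mathrm B(y,r),\\
\mathcal M_{\rm BC}&=\mathrm B(y,r)\cap\{x+\lambda(w-x):\lambda\ge0,\ w\in \mathrm B(y,D)\},\\
\mathcal M_{\rm IC}&=\operatorname{conv}(x,\mathrm B(y,D)),\\
\mathcal M_{\rm TC}&=\operatorname{conv}(x,y,x+p_+\mathbf e_\theta)\cup \mathrm B(y,D).
\end{aligned}$$
We use two facts from [1, Props. 1–8]:

- $\mathcal M_{\rm FS}\subseteq\mathcal M_{\rm TC}\subseteq\mathcal M_{\rm IC}\subseteq\mathcal M_{\rm BC}\subseteq\mathcal M_{\rm B}$.
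- $\mathcal M_{\rm TC}$, $\mathcal M_{\rm IC}$ and $\mathcal M_{\rm B}$ are positively inclusive.

The bounded cone lacks positive inclusion. As a substitute, we define the *double cone* of width $j\ge1$ as
$$\mathcal M_{{\rm DC},j}:=\operatorname{conv}\big(x,\ 2y-x,\ \mathrm B(y,\min(r,jD))\big).$$

**Proposition 1** *(Double Cone)* The double cone is a positively inclusive prediction and is locally Lipschitz in the Hausdorff distance. It satisfies $\mathcal M_{\rm IC}\subseteq\mathcal M_{{\rm DC},j}\subseteq\mathcal M_{\rm B}$ and $\mathcal M_{{\rm DC},1}\subseteq\mathcal M_{\rm BC}$.

*Proof.* See Appendix A.

### C. Governed Navigation

Let $\mathcal F$ be the compact free space and $c(w)=\operatorname{dist}(w,\partial\mathcal F)$ the clearance. The safety level is $\sigma=\operatorname{dist}(\mathcal M,\partial\mathcal F)$ if $x\in\mathcal F$, and zero otherwise. Given a planner field $f$ and a gain $\kappa_g>0$, the governor of [1] is
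$$\dot y=\kappa_g\min(\sigma,\|f(y)\|)\,\frac{f(y)}{\|f(y)\|}, \tag{3}$$
with $\dot y=0$ where $f=0$. Our examples use the path pursuit planner [3] with unit gain, as in [1]. There $y+f(y)$ is the last point of a given path that lies in $\mathrm B(y,c(y))$.

The convergence proof of [1, Prop. 10] asks of the prediction only that it be radially bounded and have a Lipschitz safety level. It therefore applies to the double cone.

Our guarantees need only the speed limit implied by (3).

**Definition 1** *(Admissible Motion)* Let $A,\delta>0$ and $N\ge1$. A locally Lipschitz motion $(x,\theta,y)$ obeying (1) is *admissible* for $\mathcal M$ if
$$\|\dot y\|\le\kappa_g\sigma,\qquad \delta\le c(y(t))\le N\delta\ \text{ for all }t\ge0,\qquad r(0)<A\,\sigma(0).$$

The last condition says that the robot starts near its governor. It holds for every $A$ if they start at the same interior point of $\mathcal F$.

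Unless stated otherwise, the constants in $C$, $O(\cdot)$ and $\asymp$ depend only on the gains, $j$ and $A$.

## III. Guaranteed Clearance of Governed Navigation

### A. Lateral Decay Rate

We first explain the mechanism informally. Suppose that the governor has just passed an obstacle while the robot is far behind. Let $g$ be the gap between the obstacle and the line of sight, and let the prediction overhang that line by $jd$. The governor closes the gap at speed $\kappa_g(g-jd)$. The gap $H=g+d$ to the heading line closes at speed $\kappa_\omega d$.

The slow rate of this linear system is $\mu_j:=\mu_j(\kappa_g)$, where $\mu_j(\kappa)$ is the smaller root of
$$\mu^2-\big((1+j)\kappa+\kappa_\omega\big)\mu+\kappa\kappa_\omega=0. \tag{4}$$
Thus
$$\mu_0=\min(\kappa_g,\kappa_\omega),\qquad \mu_1=\kappa_g+\tfrac12\kappa_\omega-\sqrt{\kappa_g^2+\tfrac14\kappa_\omega^2}.$$
For $j>0$ the polynomial in (4) is negative at $\kappa$ and at $\kappa_\omega/(1+j)$, so
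$$0<\mu_j<\min\big(\kappa_g,\ \kappa_\omega/(1+j)\big). \tag{5}$$

### B. Motion before a Near Miss

The next lemmas show that every near miss arises in this way. They concern an admissible motion for $\mathcal M_{\rm B}$, $\mathcal M_{\rm TC}$, $\mathcal M_{\rm IC}$ or $\mathcal M_{{\rm DC},j}$. We set $j=0$ for the first two and $j=1$ for the third. Fix $z\in\partial\mathcal F$ and put
$$s=\operatorname{dist}(z,\mathcal M),\quad \ell=\|y-z\|,\quad q=\mathbf e_\theta\cdot(z-x),\quad h=\mathbf n_\theta\cdot(z-x),\quad m=p-q.$$

**Lemma 1** *(Bounded Safety Decay)* We have $\dot s\ge-(2+j)\kappa_g s$. Hence $s>0$ and $D<\ell$ at all times.

*Proof.* See Appendix B.

**Lemma 2** *(Governor Lead)* At all times $r\le CN\delta$. If $\kappa_g\ne\kappa_v$, then also $r\le C\,c(y)\,N^{(1-\kappa_v/\kappa_g)_+}$.

*Proof.* See Appendix C.

**Lemma 3** *(Alignment before a Near Miss)* For every $K\ge2$ there is a constant $C_K$ with the following property. Scale lengths so that $\ell(T)=1$, and suppose that $\varepsilon:=\|x(T)-z\|\le1/C_K$. Then $t_1:=T-\kappa_v^{-1}\ln K$ is positive, and at time $t_1$
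$$|r-K|,\ |\ell-1|,\ |m-1|,\ |h|,\ |d|\ \le\ C_K\varepsilon .$$

*Proof.* See Appendix D.

**Lemma 4** *(Lateral Barrier)* Let $\mathcal M\ne\mathcal M_{\rm B}$. There is a constant $\eta_0>0$ with the following property. Consider a time interval on which $\eta:=\ell/r\le\eta_0$ and, for $\mathcal M_{\rm TC}$ and $\mathcal M_{\rm IC}$, also $m>0$. On it, $\omega=O(\eta)$ and $\dot r=-\kappa_vr(1+O(\eta))$, and there is a locally Lipschitz function $V>0$ with
$$V\le C(|h|+|d|),\qquad \|u\|\le CV,\qquad \dot V\ge-(\mu_j+C\eta)V.$$

*Proof.* See Appendix E.

### C. Clearance Exponents

Define $\gamma$ by the following table. The last column uses the gains $\kappa_v=1$, $\kappa_\omega=1.5$, $\kappa_g=4$ of [1].

| Prediction | Exponent $\gamma$ | Critical gains | Value |
|---|---|---|---|
| Ball | $0$ | none | $0$ |
| Bounded cone | $(\mu_1/\kappa_v-1)_+$ | $\mu_1=\kappa_v$ | $0$ |
| Double cone | $(\mu_j/\kappa_v-1)_+$ | $\mu_j=\kappa_v$ | $0$ |
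| Ice-cream cone | $\mu_1(1/\kappa_v-1/\kappa_g)_+$ | $\kappa_g=\kappa_v$ | $0.510\ldots$ |
| Truncated cone | $\mu_0(1/\kappa_v-1/\kappa_g)_+$ | $\kappa_g=\kappa_v$ | $1.125$ |

**Proposition 2** *(Guaranteed Clearance)* For each prediction in the table and all noncritical gains, every admissible motion in every free space satisfies
$$c(x(t))\ \ge\ C^{-1}\,\delta\,N^{-\gamma}\qquad\text{for all }t\ge0,$$
where $C$ depends only on the gains, $j$ and $A$.

*Proof.* See Appendix F.

At critical gains the bound holds with any positive exponent in place of $\gamma=0$, and a constant depending on it. Indeed, an admissible motion remains admissible when $\kappa_g$ is slightly increased.

By (5), the double cone with $j\ge\max(1,\kappa_\omega/\kappa_v-1)$ is noncritical and has $\gamma=0$ at every governor gain. This costs no cruising speed. Consider an aligned robot on the centre line of a straight corridor of half-width $\delta$, far from its ends. The double cone is then a segment, so $\sigma=\delta$ and the steady speed is $\kappa_g\delta$, as with exact prediction. The ball gives $\sigma=\delta-r$ and the steady speed $\kappa_g\kappa_v\delta/(\kappa_g+\kappa_v)$.

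## IV. Limits of Accurate Motion Prediction

In this section $\mathcal F$ is a large disk minus an open disk of radius $a$, called the *pole*. The outer wall is far enough away to play no role. The dynamics are invariant under scaling, so each example can be enlarged to fit any robot body radius. Constants may now also depend on $a$.

### A. Miss Distance

Let the pole be centred at the origin, with $a\le1/2$. Define the *miss distance* $g:=\operatorname{dist}(0,\mathcal M_{\rm FS})-a$. While $g>0$, every prediction has $\sigma\le g$. Put $b=\frac12\min(1,\kappa_\omega/\kappa_v)$.

**Lemma 5** *(Trajectory Sensitivity)* Fix $\rho_0>0$. Suppose that $p>0$, $r>\rho_0$, and $|d|r^{-b}$ is sufficiently small. Then the part of $\mathcal M_{\rm FS}$ at distances $\rho\in[\rho_0,r]$ from $y$ is a curve $X(\rho)=y-\rho\,\mathbf e_{\Psi(\rho)}$, where
$$|\Psi-\psi|+\rho|\partial_\rho\Psi|=O(|d|r^{-b}),\qquad |\partial_t\Psi|=O(\|u\|r^{-b})\ \text{ for }\rho<r.$$
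The constants may depend on $\rho_0$.

*Proof.* See Appendix G.

**Lemma 6** *(Final Passage)* Suppose that $\|y\|\ge1$ and $\|u\|\le\kappa_g\sigma$ at all times. For every $K\ge2$ there is $C_K$ such that, if at some time $t_1$
$$r=K,\qquad D\le1/C_K,\qquad 0<g\le1/C_K,$$
then the robot's clearance is at most $C_K\,g(t_1)$ at some time $t\ge t_1$.

*Proof.* See Appendix H.

**Lemma 7** *(Lateral Comparison)* Let $\kappa>0$ and $j\ge0$, with $\kappa\ne\kappa_\omega$ if $j=0$. Suppose that functions $0\le Z\le H$ and $\chi\ge0$ satisfy
$$\dot Z\le-\kappa\big(Z-j(H-Z)\big)+\chi H,\qquad \dot H\le-\kappa_\omega(H-Z)+\chi H.$$
Then $H(t)\le CH(0)\exp\big(-\mu_j(\kappa)t+C\int_0^t\chi\big)$, where $C$ depends only on $\kappa,\kappa_\omega,j$.

*Proof.* See Appendix I.

### B. Rounding a Pole

Consider any prediction that satisfies, for some $j>0$,
$$\mathcal M\subseteq[x,y]+\mathrm B(0,jD). \tag{6}$$
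Every refinement of the ice-cream cone does so with $j=1$.

More generally, suppose that $\mathcal M$ is $\Lambda$-Lipschitz in $y$ for the Hausdorff distance and equals $[x,y]$ when $\phi=0$. Moving $y$ to the nearest point of the forward ray shows that (6) holds with $j=\Lambda+1$.

**Proposition 3** *(Unavoidable Clearance Loss)* Let $\kappa_g>\kappa_v$, let $\mathcal M$ satisfy (6), and let
$$\gamma'<\mu_j\,(1/\kappa_v-1/\kappa_g).$$
For every $A>0$ and all large $N$, there are a one-pole free space, a path, an initial state and a value $\delta$ such that every solution of (1) and (3) under path pursuit is admissible and has
$$\inf_t c(x(t))\le\delta N^{-\gamma'}.$$
One may replace $\mu_j$ by $\mu_0$ if $\mathcal M\subseteq\mathcal M_{\rm TC}$, and by $\kappa_g$ if $\mathcal M=\mathcal M_{\rm FS}$.

*Proof.* See Appendix J.

The governor in this example drives straight and then rounds the pole at constant clearance $\delta$. The exponents of the ice-cream cone and the truncated cone are therefore optimal, and no refinement of either cone lowers its exponent. At the gains of [1], forward simulation has exponent at least $3$.

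### C. Passing a Pole

The bounded cone and the double cone escape (6) because they extend beyond the goal. Their exponents are optimal as well, in the sense that no smaller exponent works for all $A$.

**Proposition 4** *(Optimality for Extended Cones)* Let $\mathcal M$ be $\mathcal M_{{\rm DC},j}$, or $\mathcal M_{\rm BC}$ with $j=1$. Suppose that $0<\gamma'<\mu_j/\kappa_v-1$. Then there is an $A$ such that, for all large $N$, path pursuit along some straight path past one pole gives an admissible motion with $\inf_tc(x(t))\le\delta N^{-\gamma'}$.

*Proof.* See Appendix K.

### D. Exact Prediction

No guarantee covering all gains exists for forward simulation, which serves as the baseline in [1].

**Proposition 5** *(Collision under Exact Prediction)* Let $\mathcal M=\mathcal M_{\rm FS}$ and fix $\kappa_v,\kappa_\omega$. There are a one-pole free space, a straight path and an initial state with $\sigma>0$ such that, for all sufficiently large $\kappa_g$, a solution of (1) and (3) enters the pole.

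*Proof.* See Appendix L.

## V. Conclusions

We have found the optimal clearance exponent of each of the four bounded predictions of [1]. When $\kappa_g>\kappa_v$, the exponent increases strictly from the bounded cone to the ice-cream cone, and again to the truncated cone. The robot never visits the discarded regions while its goal is fixed, but they protect it when the goal moves. The double cone keeps this protection together with positive inclusion and full cruising speed in straight corridors.

One can also enforce a fixed margin by padding the obstacles. Our results then describe the distance to the padded obstacles. We have not optimized the constants, and for forward simulation we prove only negative results. It remains open whether its exponent equals $\kappa_g/\kappa_v-1$ at gains $\kappa_g>\kappa_v$ for which it is safe.

## Appendix: Proofs

### A. Proof of Proposition 1

The inclusions follow from convexity. The Lipschitz property follows from that of $r$ and $D$.

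Fix the goal and let $t'\ge t$. Then $x(t')\in\mathcal M_{\rm IC}(t)\subseteq\mathcal M_{{\rm DC},j}(t)$. The last set is symmetric about $y$, so it also contains $2y-x(t')$. By (2), the radius $\min(r,jD)$ does not increase. Taking the convex hull gives positive inclusion. ∎

### B. Proof of Lemma 1

Each of the four sets is locally Lipschitz in $(x,\theta,y)$. Moving the goal by a distance $\Delta$ moves the set by at most $(2+j)\Delta$ in the Hausdorff distance.

At almost every time, the pose agrees to first order with the motion obtained by freezing the goal. Along that motion $s$ does not decrease, by positive inclusion. Hence $\dot s\ge-(2+j)\|u\|\ge-(2+j)\kappa_gs$, since $\sigma\le s$. Finally, $s(0)\ge\sigma(0)>0$ and $\mathrm B(y,D)\subseteq\mathcal M$. ∎

### C. Proof of Lemma 2

Lemma 1 gives $D\le c(y)$, and $\|u\|\le\kappa_gc(y)$ because $y\in\mathcal M$. So (2) yields
$$\dot r\le-\kappa_vr+(\kappa_v+\kappa_g)c(y).$$
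With $r(0)\le A\,c(y(0))$, this proves $r\le CN\delta$.

Put $E(\tau)=\min(N,e^{\kappa_g\tau})$. Since $c(y(t-\tau))\le E(\tau)\,c(y(t))$,
$$\frac{r(t)}{c(y(t))}\le Ae^{-\kappa_vt}E(t)+(\kappa_v+\kappa_g)\int_0^\infty e^{-\kappa_v\tau}E(\tau)\,d\tau .$$
For $\kappa_g\ne\kappa_v$, both terms are $O(N^{(1-\kappa_v/\kappa_g)_+})$. ∎

### D. Proof of Lemma 3

Here constants may depend on $K$, and $\varepsilon$ is small. Let $W=2\pi/\kappa_\omega+\kappa_v^{-1}\ln K$.

*The goal is almost stationary.* As $s(T)\le\varepsilon$, Lemma 1 gives $s=O(\varepsilon)$ on $[T-W,T]\cap[0,T]$. There $\|u\|=O(\varepsilon)$ and $\ell=1+O(\varepsilon)$. Also $r\ge\ell-s\ge1/2$, because $\mathcal M\subseteq\mathcal M_{\rm B}$. At time $0$ we have $\ell\le r+s\le(A+1)s$, so time $0$ is outside this window and $T>W$.

*The robot is moving.* Choose $\phi_0\in(1,\pi/2)$ with $\kappa_v\cos\phi_0\le\kappa_\omega/4$. By (2), whenever $|\phi|\ge\phi_0$ in the window,
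$$\tfrac{d}{dt}|\phi|\le-\kappa_\omega|\phi|+\kappa_v(\cos\phi)_++O(\varepsilon)\le-\kappa_\omega/2 .$$
Thus $|\phi|\le\phi_0$ on $[t_1,T]$. Since $r(T)=1+O(\varepsilon)$, on that interval $r,p,v\asymp1$ and
$$|\dot\phi|\le C(|\phi|+\varepsilon). \tag{7}$$

*The robot is aligned.* Let $\tau$ be a small constant, and suppose that $\Phi:=|\phi(T)|\ge\varepsilon/\tau^3$. By symmetry take $\phi(T)>0$. By (7), $\Phi/2\le\phi\le2\Phi$ on $[T-\tau,T]$.

Work in the body frame at time $T-\tau$. Integrating (1) shows that $x(T)$ has abscissa $\asymp\tau$ and ordinate $\asymp\Phi\tau^2$. The same holds for $z$, since $\|z-x(T)\|\le\Phi\tau^3$. For small $\tau$, it follows that $0<q<p$ and $0<h<q\tan\phi$ at time $T-\tau$. Then $z$ lies in the triangle of $\mathcal M_{\rm TC}\subseteq\mathcal M$, contrary to Lemma 1.

Hence $\phi(T)=O(\varepsilon)$, and (7) gives $\phi=O(\varepsilon)$ on $[t_1,T]$. On this interval, $d$, $\dot h=-\omega q$, $\dot m$ and $\dot r+\kappa_vr$ are therefore all $O(\varepsilon)$. At time $T$ we have $|h|\le\varepsilon$ and $m=1+O(\varepsilon)$. Integrating back to $t_1$ finishes the proof. ∎

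### E. Proof of Lemma 4

From $D<\ell\le\eta_0r$ we get $p>0$ and $\phi=O(\eta)$. With (2) and $\|u\|\le\kappa_g\ell$, this gives the claims on $\omega$ and $\dot r$. Set
$$\xi=q/p=1-m/p=1+O(\eta),\qquad G=h-\xi d.$$
In the body frame, $G$ is the ordinate of $z$ relative to the line of sight. For $\mathcal M_{\rm TC}$ and $\mathcal M_{\rm IC}$ we have $\xi<1$. In every case $(q,\xi d)\in\mathcal M$, so $G\ne0$. By symmetry assume $G>0$ on the interval.

If $j\ge1$, convexity shows that $\mathcal M$ contains the vertical segment centred at $(q,\xi d)$ of half-length $j|d|\min(\xi,2-\xi)$. Hence
$$0<s\le G-j|d|\min(\xi,2-\xi).$$
This gives $|d|=O(G)$ and $-C\eta G\le h\le CG$.

If $j=0$, then $\mathcal M$ contains the segment from $(q,0)$ to $(q,\xi d)$, so $h>0$. In both cases,
$$s\le G,\qquad s\le(1+j)G-jh+C\eta G. \tag{8}$$

Let $(u_e,u_n)$ be the body coordinates of $u$. Then
$$\dot p=-v+\omega d+u_e,\quad \dot d=-\omega p+u_n,\quad \dot q=-v+\omega h,\quad \dot h=-\omega q.$$
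Differentiating $G=h-qd/p$ gives
$$\dot G=\kappa_v(1-\xi)d-\xi(u_n-u_e\tan\phi)-G\omega\tan\phi,\qquad \dot h=-\kappa_\omega(\phi\cot\phi)(h-G).$$

The first term of $\dot G$ is at least $-C\eta G$. For $j\ge1$ this follows from $|d|=O(G)$. For $j=0$, the term is nonnegative if $d\ge0$, while $\xi|d|=G-h<G$ if $d<0$. Using $\|u\|\le\kappa_gs$ and (8), we obtain
$$\dot G\ge-\kappa_g\big((1+j)G-jh\big)-C\eta G,\qquad \dot h\ge-\kappa_\omega(h-G)-C\eta(|h|+G).$$

Put $\alpha=((1+j)\kappa_g-\mu_j)/\kappa_\omega\ge0$ and $V=G+\alpha h$. For small $\eta_0$ we have $V\ge G/2$ and $\alpha|h|=O(V)$. Equation (4) says that $\alpha(\kappa_\omega-\mu_j)=j\kappa_g$, so the linear terms of $\dot V$ sum to $-\mu_jV$. All three inequalities follow. ∎

### F. Proof of Proposition 2

A motion admissible for $\mathcal M_{\rm BC}$ is admissible for $\mathcal M_{{\rm DC},1}$, so we may omit the bounded cone.

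Fix $T$ and $z\in\partial\mathcal F$, and scale so that $\ell(T)=1$. Then $\delta\le1$, and it suffices to prove $\varepsilon:=\|x(T)-z\|\ge N^{-\gamma}/C$. We may assume that $\varepsilon$ is below any given constant. For the ball, Lemma 3 with $K=2$ then gives $r(t_1)>\ell(t_1)$, contradicting Lemma 1.

For the other predictions, write $\mu=\mu_j$ and take a large constant $K$. Lemmas 3 and 4 give $V(t_1)\le\zeta$, where $\zeta$ is $\varepsilon$ times a constant depending on $K$. Consider any interval $[t_0,t_1]\subseteq[0,t_1]$ on which
$$\eta\le\eta_0,\qquad \int_{t_0}^{t_1}\eta\,dt\le1,\qquad m\ge\tfrac14\ \text{ (the last only for }\mathcal M_{\rm TC},\mathcal M_{\rm IC}). \tag{9}$$
Integrate Lemma 4 backwards. At time $t=t_1-\tau$, with $C_0$ independent of $K$,
$$r\ge Ke^{\kappa_v\tau}/C_0,\qquad \|y(t)-y(t_1)\|\le C_0\zeta e^{\mu\tau}, \tag{10}$$
and so
$$\eta\le\frac{C_0}{K}\Big(2e^{-\kappa_v\tau}+C_0\zeta e^{(\mu-\kappa_v)\tau}\Big). \tag{11}$$

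Let $\nu=\mu$ for $\mathcal M_{\rm TC}$ and $\mathcal M_{\rm IC}$, and $\nu=\mu-\kappa_v\ne0$ for the double cone. We may assume $C_0\zeta<1/4$. Define $\tau^*$ by $C_0\zeta e^{\nu\tau^*}=1/4$ if $\nu>0$, and put $\tau^*=\infty$ if $\nu<0$. Take the longest interval satisfying (9) with $t_1-t_0\le\tau^*$.

By (11), both $\eta$ and its integral over this interval are $O(1/K)$. The heading therefore changes by $O(1/K)$. For $\mathcal M_{\rm TC}$ and $\mathcal M_{\rm IC}$ the goal moves by at most $1/4$, so $m\ge1/2$.

For large $K$, all inequalities in (9) are thus strict, and $\eta<1/A$. Since $r(0)<A\ell(0)$, this forces $t_0>0$. By maximality, $t_1-t_0=\tau^*$. There are three cases.

- For $\mathcal M_{\rm TC}$ and $\mathcal M_{\rm IC}$, we have $c(y(t_0))\le\ell(t_0)\le2$. Lemma 2 and (10) give $e^{\kappa_v\tau^*}\le CN^{(1-\kappa_v/\kappa_g)_+}$. Hence $\zeta\asymp e^{-\mu\tau^*}\ge N^{-\gamma}/C$.
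- For the double cone with $\mu>\kappa_v$, they give $e^{\kappa_v\tau^*}\le CN$. Hence $\zeta\asymp e^{-(\mu-\kappa_v)\tau^*}\ge N^{-\gamma}/C$.
- For the double cone with $\mu<\kappa_v$, the equality $t_1-t_0=\infty$ is impossible. Hence $\varepsilon$ is bounded below by a constant. ∎

### G. Proof of Lemma 5

Parametrize the fixed-goal trajectory by $\lambda=\ln(r/\rho)$. By (2), its bearing $\varphi$ and line-of-sight angle $\Psi$ satisfy
$$\frac{d\varphi}{d\lambda}=Q(\varphi):=\tan\varphi-\frac{\kappa_\omega}{\kappa_v}\frac{\varphi}{\cos^2\varphi},\qquad \frac{d\Psi}{d\lambda}=\tan\varphi,$$
with initial values $\phi$ and $\psi$. We have $Q(0)=0$ and $Q'(0)=1-\kappa_\omega/\kappa_v<1-b$. While $\varphi$ is small, therefore,
$$|\varphi|\le|\phi|e^{(1-b)\lambda},\qquad |\partial\varphi/\partial\phi|\le e^{(1-b)\lambda}.$$
Since $\phi=O(|d|/r)$ and $e^\lambda\le r/\rho_0$, the first bound is $O(|d|r^{-b})$. So $\varphi$ does remain small, and integration gives the first claim.

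For fixed $\rho$, the angle $\Psi$ is a function of $(\psi,\phi,\ln r)$ with partial derivatives $O(r^{1-b})$. The robot's own motion leaves $\Psi$ unchanged. The goal's motion changes each argument at a rate of at most $\|u\|/r$. This gives the second claim. ∎

### H. Proof of Lemma 6

Constants may depend on $K$. While $g<1/4$, every point of $\mathcal M_{\rm FS}$ nearest to the origin has norm below $3/4$, and so has $\rho>1/4$. In particular $r>1/4$.

Apply Lemma 5 with $\rho_0=1/4$. Until the robot itself is a nearest point, the minimum defining $g$ is attained at an interior value of $\rho$. Hence $|\dot g|\le\|\partial_tX\|\le C\|u\|\le Cg$.

Up to that moment, and for a time of at most $2\kappa_v^{-1}\ln(4K)$, the quantities $g$ and $\|u\|$ remain $O(g(t_1))$. Then $D$ remains small and $\dot r\le-\kappa_vr/2$. Since $r>1/4$, the robot becomes a nearest point within this time. Its clearance then equals $g$. ∎

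### I. Proof of Lemma 7

The matrix
$$J=\begin{pmatrix}-(1+j)\kappa&j\kappa\\ \kappa_\omega&-\kappa_\omega\end{pmatrix}$$
has nonnegative off-diagonal entries, so $e^{Jt}$ is entrywise nonnegative. Its eigenvalues are the negatives of the two distinct roots of (4), so $\|e^{Jt}\|\le Ce^{-\mu t}$ with $\mu=\mu_j(\kappa)$. Variation of constants gives
$$H(t)\le Ce^{-\mu t}H(0)+C\int_0^te^{-\mu(t-\tau)}\chi(\tau)H(\tau)\,d\tau .$$
Apply Grönwall's inequality to $e^{\mu t}H(t)$. ∎

### J. Proof of Proposition 3

*Step 1: the plan.* Fix $a\in(0,1/2]$, and put $\delta=1-a$ and $L=N\delta-1$. The path runs straight from $(-L,-1)$ to $(\delta,-1)$. It then follows the circle of radius $\sqrt{1+\delta^2}$ about the origin counterclockwise to its top point.

For $y=(y_1,-1)$ with $y_1<0$, the ball $\mathrm B(y,c(y))$ lies to the left of abscissa $\delta$ and misses the closed first quadrant. It therefore misses the circular part of the path, and $f(y)=(c(y),0)$.

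At $y=(\sin\vartheta,-\cos\vartheta)$ with $0\le\vartheta\le\pi-\arctan\delta$, we have $f(y)=\delta\,\mathbf e_\vartheta$. So the governor goes straight to $(0,-1)$, follows the unit circle beyond $\vartheta=3\pi/4$, and leaves along a tangent to the endpoint. Its clearance lies in $[\delta,N\delta]$. On the first two pieces $\|f\|=c(y)\ge\sigma$, so $\|u\|=\kappa_g\sigma$.

*Step 2: the lead.* Start the governor at $(-L,-1)$ and the robot one unit behind it with $\theta=0$. The motion is admissible for large $L$.

On the straight piece $D=0$, so $\mathcal M=[x,y]$ and $\sigma=\sqrt{y_1^2+1}-a$. This piece takes time $\kappa_g^{-1}\ln L+O(1)$. From $\dot r=-\kappa_vr+\kappa_g\sigma$ we get $r(1)\ge L/C$. The range $r_0$ at the end of the piece thus satisfies
$$r_0\ge L^{1-\kappa_v/\kappa_g}/C. \tag{12}$$

*Step 3: entering the turn.* Restart the clock at the beginning of the arc. Let $K$ be a large constant, and let $t_1$ be the first time at which $r=K$ or $\vartheta=3\pi/4$. Constants in Steps 3 and 4 do not depend on $K$.

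On $[0,t_1]$ we have $D\le\int\|u\|=\vartheta<3$. Hence $p>0$, $\phi=O(1/r)$ and $\dot r=-\kappa_vr+O(1)$. With (2), this gives
$$r\asymp r_0e^{-\kappa_vt},\qquad \int_0^{t_1}r^{-b}dt=O(K^{-b}),\qquad |\psi|+|\theta|=O(1/K).$$

Put $\beta=\vartheta-\psi$. The signed gap between the line of sight and the pole is $S=\cos\beta-a$, and (6) gives
$$\sigma\ge S-jD. \tag{13}$$
So $\sigma\ge1/4$ until $\vartheta$ reaches a small constant $\vartheta_0$. This happens at a time $t_0=O(1)$, and $t_0<t_1$ for large $L$. By (2),
$$\dot d=\|u\|\sin(\vartheta-\theta)-\kappa_\omega(\phi\cot\phi)\,d. \tag{14}$$
Since $\|u\|=\dot\vartheta$, integration gives $d(t_0)\ge e^{-\kappa_\omega t_0}(1-\cos\vartheta_0)-O(1/K)>0$. On $[t_0,t_1]$ we have $\sin(\vartheta-\theta)>0$, so $d$ stays positive. There we also have $\sin\beta\ge m_0:=\sin(\vartheta_0/2)$.

*Step 4: the miss distance.* On $[t_0,t_1]$ apply Lemma 5 with $\rho_0=m_0^2/4$. The point $X(\sin\beta)$ has norm at most $|\cos\beta|+O(K^{-b})<1-\rho_0$. Since $\|y\|=1$, every point of $\mathcal M_{\rm FS}$ nearest to the origin has $\rho\in(\rho_0,2)$.

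While $g>0$, the unit vector from such a point to the origin is normal to the curve. It therefore equals $\pm\mathbf n_\psi+O(d\,r^{-b})$. Taking the $\mathbf n_\psi$ component of $-X$ gives
$$\cos\beta=\pm(g+a)+O(d\,r^{-b}).$$
Thus $|\cos\beta|\ge a/2$. The sign is $+$ at $t_0$ and cannot change. Differentiating the distance at a minimizer, with $\partial_tX=u+O(\|u\|r^{-b})$, we obtain
$$g=S+O(d\,r^{-b}),\qquad \dot g=-\kappa_g\sigma\big(\sin\beta+O(r^{-b})\big). \tag{15}$$
As $\sigma\le g$ and $g(t_0)\ge1/4$, the miss distance stays positive. Hence $\cos\beta>0$ throughout, $\vartheta$ does not reach $3\pi/4$, and $r(t_1)=K$.

*Step 5: the decay.* Put $H=g+d$. By (13)–(15),
$$\sigma\ge g-jd-O(Hr^{-b}),\qquad \dot H=-\kappa_\omega d+O(Hr^{-b}).$$
Lemma 7 with $Z=g$ and $\kappa=m_0\kappa_g$ shows that $H$ decays exponentially. In particular $\int H\,dt=O(1)$.

Next, $\cos\beta=a+O(H)$ gives $\sin\beta\ge\sqrt{1-a^2}-O(H)$. Apply Lemma 7 again, with
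$$\kappa=\kappa_g\sqrt{1-a^2},\qquad \chi=O(H+r^{-b}).$$
We get $g\le Ce^{-\mu t}$ with $\mu=\mu_j(\kappa)$.

In the two special cases (6) holds with $j=1$, so all of the above applies, and the rate improves as follows.

- Let $\mathcal M\subseteq\mathcal M_{\rm TC}$. Since $d>0$, the triangle of $\mathcal M_{\rm TC}$ lies on the side of the line of sight opposite to the origin. So $\sigma\ge\min(S,\delta-d)$, and this minimum is $S$ after a bounded time. Choosing $a$ with $\kappa\ne\kappa_\omega$, Lemma 7 gives the rate $\mu=\mu_0(\kappa)$.
- Let $\mathcal M=\mathcal M_{\rm FS}$. Then $\sigma=g$, and (15) gives $\dot g\le-(\kappa-O(H+r^{-b}))g$. The rate is $\mu=\kappa$.

*Step 6: conclusion.* Since $e^{\kappa_vt_1}\asymp r_0/K$, (12) gives
$$g(t_1)\le C_KL^{-\mu(1/\kappa_v-1/\kappa_g)}.$$
Also $H(t_1)\to0$ as $L\to\infty$. By Lemma 6, the robot's clearance obeys the same bound at some time, with a larger constant. As $a\to0$ we have $\kappa\to\kappa_g$. Choose $a$ so that the exponent exceeds $\gamma'$, and then take $N$ large. ∎

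### K. Proof of Proposition 4

Let $a=\delta=1/2$ and $L=N\delta-1$. The path is the segment from $(1,-L)$ to $(1,1)$, so $y=(1,y_2)$. Choose a small $\psi_0>0$ such that $\mu:=\mu_j(\kappa_g\cos\psi_0)$ satisfies $\mu/\kappa_v-1>\gamma'$. Start with $y_2=-L$, $\phi=0$, $\psi=-\psi_0$ and $r=A'L$. The constants $A'$ and $K$ are chosen below, and until then no other constant depends on them.

Define
$$S=-\mathbf n_\psi\cdot y-a,\qquad k=\mathbf e_\psi\cdot y,\qquad H=S+d,\qquad \eta=(1+H)/r.$$
Initially $\sigma=S>L/3$, so the motion is admissible with $A=3A'$. For a small constant $\eta_1$, follow the motion as long as
$$S>0,\quad d\ge0,\quad -\psi_0\le\psi\le0,\quad \eta\le\eta_1,\quad \textstyle\int\eta\,dt\le1,\quad r\ge K.$$
During this time $y_2<0$, $\|u\|=\kappa_g\sigma$, $\phi=O(\eta)$ and $0<k=O(\eta r)$.

The foot of the perpendicular from the origin to the line of sight lies in $[x,y]\subseteq\mathcal M$, so $\sigma\le S$. By (2),
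$$0\le\dot\psi=O(H/r),\qquad \dot S=-\|u\|\cos\psi+k\dot\psi,\qquad \dot d=\|u\|\cos\theta-\kappa_\omega(\phi\cot\phi)d .$$
Hence the conditions $S>0$, $d\ge0$ and $\psi\ge-\psi_0$ persist, and $\dot H=-\kappa_\omega d+O(\eta H)$.

We also have $\sigma\ge S-jd-O(\eta H)$. For the double cone this holds because the set lies within $jd$ of the line of sight. The bounded cone lies on one side of the line through $x$ with direction $\psi+\phi$. The signed gap from that line to the pole is
$$(S+a)\cos\phi-(r-k)\sin\phi-a\ \ge\ S-d-O(\eta d).$$

Lemma 7 with $Z=S$ and $\kappa=\kappa_g\cos\psi_0$ gives $H=O(Le^{-\mu t})$. Equation (2) gives $r\asymp A'Le^{-\kappa_vt}$. Since $\mu>\kappa_v$, the quantities $\eta$, $\int\eta\,dt$ and $\psi+\psi_0$ are all $O(1/K+1/A')$. For large $K$ and $A'$, the interval can therefore end only at $r=K$.

At that time $H=O(L^{1-\mu/\kappa_v})$. The curve $\mathcal M_{\rm FS}\subseteq\mathcal M_{\rm IC}$ joins $x$ to $y$ within distance $d$ of the line of sight, so $g\le S+d=H$. Also $g>0$, by Lemma 1 for the double cone. Lemma 6 completes the proof. ∎

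### L. Proof of Proposition 5

Place the robot at the origin with $\theta=0$. For the goal $(-1,0)$, let $\Gamma_+$ and $\Gamma_-$ be the closures of the trajectories obtained after turning in place to the left and to the right. They are mirror images in the horizontal axis. Each leaves the axis and has exactly one point at each distance in $(0,1]$ from the goal. So there is a point $o\in\Gamma_-\setminus\Gamma_+$. Put the pole at $o$, with radius $a=\frac12\operatorname{dist}(o,\Gamma_+)$.

While $p\le0$, the robot turns in place. The set $\mathcal M_{\rm FS}$ is then the image of $\Gamma_+$ (if $\phi>0$) or $\Gamma_-$ (if $\phi<0$) under the rotation and scaling about the origin that takes $(-1,0)$ to $y$. Choose a small $\zeta\in(0,a/4]$ such that, for all $y=(-1,y_2)$ with $|y_2|\le\zeta$, the first image has safety level at least $a/2$ and the second meets the pole.

Let the path run from $(-1,\zeta)$ to $(-1,-\zeta)$, with the governor starting at its first point. Initially $\phi>0$ and $\sigma\ge a/2$. As long as $\phi>0$,
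$$y_2=-\zeta+2\zeta e^{-\kappa_gt},\qquad 0\le\theta\le\pi\kappa_\omega t,\qquad \phi=\pi-\arctan y_2-\theta .$$
For large $\kappa_g$, the last expression reaches $\pi$ before time $\kappa_g^{-1}\ln4$.

At that moment the bearing becomes $-\pi$, and the prediction switches to the image of $\Gamma_-$. Then $\sigma=0$ and the governor stops. The robot turns right and follows the predicted trajectory, with $\sigma$ remaining zero, into the pole. ∎
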